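# Nyström Manifold Regularization: Worst-Case Lower Bounds and the Price of a Deleted Center

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström subsampling is a standard way to scale Laplacian regularized least squares (LapRLS) to $n$ samples, $m$ of them labeled. However, its guarantees only recover the supervised rate $m^{-1/2}$. In this paper, we determine, up to logarithmic factors, the worst-case excess risk of optimally tuned Nyström LapRLS with $s$ uniformly drawn centers. The target has bounded kernel norm and is constant on each of a few graph components. Exact LapRLS attains $1/m$ in this setting. Deleting a single center raises the rate to $m^{-2/3}$, and the rate is $m^{-1/2}$ whenever $\sqrt m\le s\le n-\sqrt m$. If a fixed fraction of the samples is excluded from the centers, no selection rule beats $m^{-1/2}$. The lower bounds hold simultaneously for all nonnegative values of both penalties. They use a Gaussian kernel of fixed bandwidth, a $k$-nearest-neighbor graph with $k\asymp\log n$ and $k\le m^{1/6}$, and high-dimensional distributions that depend on $m,n,s$.

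## 1 Introduction

Unlabeled data are often far cheaper than labels. Manifold regularization uses them by penalizing the variation of a kernel predictor along a neighborhood graph [Belkin *et al.*, 2006]. The solution has one coefficient per sample, which is expensive on large datasets. To reduce the cost, [Li *et al.*, 2019] restrict LapRLS to the span of $s$ Nyström centers and solve it by preconditioned conjugate gradient. They give an excess risk bound $\mathcal O(m^{-1/2})$ with about $\sqrt m$ centers.

That rate is also available without the graph. It is therefore natural to seek a better bound when the graph is informative. The evidence is mixed: (1) *Subsampling appears harmless.* With $s=0.1n$, [Li *et al.*, 2019] report accuracy close to that of exact LapRLS. (2) *Subsampling appears to remove the gain.* On large graph benchmarks, [Zhang *et al.*, 2026] find the same method far behind exact LapRLS and sometimes behind supervised regression.

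In this paper, we settle the worst case, up to logarithmic factors, under an ideal graph assumption. The graph has few components, small degrees and weights bounded below, and the target is constant on each component. For $\sqrt m\le s<n$ uniform centers and the best penalties, the rate is

$$\min\Big\{m^{-1/2},\ \big((n-s)/m^2\big)^{1/3}\Big\},$$

while exact LapRLS attains $1/m$. The rate is thus governed by the number of *deleted* centers. Keeping about $\sqrt m$ centers secures the supervised rate, and deleting about $\sqrt m$ can remove every further gain. The lower bound comes from an explicit high-dimensional example with a fixed Gaussian kernel and logarithmically many nearest neighbors.

## 2 Related Work

In supervised regression, Nyström subsampling preserves optimal rates [Rudi *et al.*, 2015]. The extensions to LapRLS in [Rastogi and Sampath, 2017; Li *et al.*, 2019] treat the graph penalty as a small perturbation and obtain supervised rates. Low-rank guarantees for a gradient penalty, under other regularity assumptions, appear in [Cabannes *et al.*, 2021]. The analyses of [Niyogi, 2013; Mey *et al.*, 2019] compare manifold-based learners with supervised ones.

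Two observations are closest to our work. [Kveton *et al.*, 2010] give an example in which the graph penalty acts as a ridge penalty on linear predictors. [Zhang *et al.*, 2026] argue from experiments that a landmark subspace can omit useful graph-smooth functions. To our knowledge, no lower bound separating optimally tuned Nyström LapRLS from exact LapRLS was known.

Our mechanism resembles locking in finite elements [Babuška and Suri, 1992]. We borrow two devices: high-dimensional noise adds a diagonal term to a kernel matrix [El Karoui, 2010], and traversing a spanning tree reduces a graph to a path [Herbster *et al.*, 2008].

## 3 Preliminaries

### 3.1 Problem Definition

Let $\rho$ be a distribution on $\mathbb R^d\times[-1,1]$ with marginal $\rho_X$ and regression function $f_\rho$. We observe independent pairs $(\mathbf x_i,y_i)\sim\rho$ for $i\le m$ and independent inputs $\mathbf x_i\sim\rho_X$ for $m<i\le n$. The *excess risk* of $f$ under squared loss is $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$.

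### 3.2 Manifold Regularization

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H$. A graph built from the inputs, with weights $W_{ij}$ and Laplacian $\mathbf L$, defines the energy

$$\mathcal D(f)=\mathbf f^T\mathbf L\mathbf f=\sum_{i<j}W_{ij}(f(\mathbf x_i)-f(\mathbf x_j))^2 .$$

LapRLS minimizes

$$\Phi(f)=\sum_{i\le m}(y_i-f(\mathbf x_i))^2+Q(f),\qquad Q(f)=\lambda_A\|f\|_{\mathcal H}^2+\lambda_I\mathcal D(f).$$

The *Gaussian setting* means the following choices. The kernel is $K(\mathbf x,\mathbf x')=e^{-\|\mathbf x-\mathbf x'\|^2/2}$. Each sample $i$ chooses its $k$ nearest other samples, breaking ties in the order $i+1,\dots,n,1,\dots,i-1$. Two samples are joined if either chooses the other. The edge weight is $e^{-\|\mathbf x_i-\mathbf x_j\|^2/4}$, as in [Li *et al.*, 2019].

### 3.3 Nyström LapRLS

For $S\subseteq\{1,\dots,n\}$, Nyström LapRLS minimizes $\Phi$ over $\mathcal H_S=\operatorname{span}\{K(\mathbf x_i,\cdot):i\in S\}$. We call $S$ *uniform* if it is a uniformly random set of size $s$, independent of the data. We write $r=n-s$. By the representer theorem, $r=0$ gives exact LapRLS.

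## 4 Construction

The hard distribution has three clusters: a cycle, an atom and a path. Given $\eta\in(0,1/2)$, put $\eta_0=\eta/100$ and $\delta=\sqrt{\eta_0/n}$. The other parameters are a large distance $R$, an integer $J$, and $\theta,\mu>0$, with

$$\theta\le\eta_0,\qquad 1\le J\le2\sqrt m,\qquad 4k/m\le\mu^2\le1/(16J).\tag{1}$$

They are fixed in Section 8. Points are written in five orthogonal blocks of coordinates, and $\mathbf e_j$ denotes a standard basis vector.

### 4.1 The path

Let $B$ be the largest even integer at most $\theta n/(Jk)$. For each $t\in\{0,1/B,\dots,4J\}$, the path has a *site*

$$\mathbf x(t)=\big(0,\,0,\,0,\,R,\,\sqrt{2/B}\,(\mathbf e_1+\dots+\mathbf e_{Bt})\big).$$

Then $K(\mathbf x(t),\mathbf x(t'))=e^{-|t-t'|}$. We abbreviate $f(\mathbf x(t))$ to $f(t)$.

The sites $t=4l-2$, $1\le l\le J$, are *heavy*. Each has mass $\eta_0/J$ and label $\mu\pm1/2$ with a fair sign. Every other path site is *light*, with mass $k/(4n)$ and label $\mu$. The light sites have total mass at most $\theta$.

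### 4.2 The atom and the cycle

The atom is $\mathbf z=(1,0,0,0,0)$, with mass $\mu^2$ and label $1/4$.

The cycle carries the remaining mass $\rho_0\ge0.9$ and has label $0$. Put $N=\lfloor4n\rho_0/k\rfloor$ and

$$p(b)=\frac1{2N\log n}\sum_{l=1}^{N-1}\frac{\cos(2\pi lb/N)}{\sin(\pi l/N)},\qquad b\in\mathbb Z_N .$$

The Fourier coefficients of $p$ are nonnegative, so there are vectors $\psi_b\in\mathbb R^N$ with $\langle\psi_b,\psi_{b'}\rangle=p(b-b')$. The mass $\rho_0$ is spread uniformly over

$$\big(\delta\xi,\ \psi_b,\ \sqrt{\log2}\,\mathbf e_\nu,\ 0,\ 0\big),\qquad b\in\mathbb Z_N,\quad\xi=\pm1,\quad1\le\nu\le n^3 .$$

The points sharing a value of $b$ form a cycle *site*.

**Remark 1.** *Fitting the atom creates a ripple of order $\delta\xi$ on the cycle. Exact LapRLS cancels it using nearly every cycle sample as a center. Each deleted center leaves energy of order $k/n$, and the choice of $p$ prevents the other centers from smoothing it away. Hence the atom is fitted only if $\lambda_I$ is small, and then the estimator fits the noise on the path.*

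## 5 Theoretical Result

**Assumption 1** (Basic assumptions)**.** *$K(\mathbf x,\mathbf x)\le1$ for all $\mathbf x$, and $f_\rho$ has a version in $\mathcal H$ with $\|f_\rho\|_{\mathcal H}\le1$.*

**Assumption 2** (Cluster assumption)**.** *The graph has at most $q$ components, every vertex has at most $\Delta$ neighbors ($\Delta\ge1$), all edge weights lie in $[1/2,1]$, and $f_\rho$ is constant on each component.*

For $1\le s<n$, define

$$\varepsilon=\begin{cases}1/s,&s\le\sqrt m,\\[2pt]\min\Big\{m^{-1/2},\ \big(\frac{n-s}{k^2m^2}\big)^{1/3}\Big\},&s>\sqrt m.\end{cases}$$

**Theorem 1** (Lower bound)**.** *For every $\eta\in(0,1/2)$ there are $c_1,C_1,m_0>0$ with the following property. Let $m_0\le m\le n$, $1\le s<n$ and $C_1\log n\le k\le m^{1/6}$. In the Gaussian setting, there are a dimension $d$ and a finitely supported $\rho$ satisfying Assumption 1 such that the following hold with probability at least $1-\eta$.*

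*(a) The graph satisfies Assumption 2 with $q=3$ and $\Delta=8k$.*

*(b) For uniform $S$ and all $\lambda_A,\lambda_I\ge0$ simultaneously, every $f\in\mathcal H_S$ with $\Phi(f)\le\min_{\mathcal H_S}\Phi+c_1m\varepsilon$ satisfies*

$$\|f-f_\rho\|_\rho^2\ge c_1\varepsilon .$$

*(c) If $s\le(1-\eta)n$, the conclusion of (b) holds simultaneously for all $S$ with $|S|\le s$.*

The penalties may therefore be chosen by cross-validation or with knowledge of $\rho$. In (c), so may the centers. The objective tolerance covers iterative solvers run to that accuracy.

**Theorem 2** (Upper bound)**.** *Let Assumption 1 hold, let $S$ be uniform with $1\le s\le n$, and put $\ell=\log(8n/\eta)$ for $\eta\in(0,1/2)$. There are $\lambda_A,\lambda_I$, depending only on $m,n,s,\Delta,\eta$, such that with probability at least $1-\eta$ either Assumption 2 fails or the Nyström minimizer satisfies*

$$\|\widehat f-f_\rho\|_\rho^2\le\frac C\eta\left[\frac\ell s+\frac{q+\ell}m+\min\Big\{m^{-1/2},\Big(\frac{\Delta\ell(n-s)}{m^2}\Big)^{1/3}\Big\}\right].$$

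*The constant $C$ is absolute.*

Under the conditions of Theorem 1, $\varepsilon\ge m^{-7/9}$. Also $\varepsilon\ge1/s$, as one sees by treating $s\le n/2$ and $s>n/2$ separately. For fixed $\eta$, $q=3$, $\Delta=8k$ and $k\asymp\log n$, the two bounds thus differ by $\mathcal O(\log^{4/3}n)$ for every $s<n$. When $\sqrt m\log n\le s\le n-k^2\sqrt m$, both are of order exactly $m^{-1/2}$.

## 6 Compared Methods

| Estimator | Centers | Excess risk |
|---|---|---|
| Nyström without graph penalty | $s\ge\sqrt m$ | $\mathcal O(m^{-1/2})$ |
| Nyström LapRLS | $s\le\sqrt m$ | $\Theta(1/s)$ |
| Nyström LapRLS | $\sqrt m\le s\le n-\sqrt m$ | $\Theta(m^{-1/2})$ |
| Nyström LapRLS | $n-\sqrt m\le s<n$ | $\Theta((n-s)^{1/3}m^{-2/3})$ |
| Exact LapRLS | $s=n$ | $\mathcal O(1/m)$ |
| Exact LapRLS, then projected | $s=m$ | $\mathcal O(1/m)$ |

Table 1: Worst-case rates with uniform centers and tuned penalties, under Assumptions 1 and 2 in the regime of Theorem 1 with $k\asymp\log n$. Powers of $\log n$ are suppressed.

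**Nyström LapRLS.** The choices $s\approx\sqrt n$ and $s=0.1n$ of [Li *et al.*, 2019] both fall in the third row. Their worst-case rate cannot be improved by adding the cluster assumption, retuning the penalties, or selecting better centers from the sample.

**Projected LapRLS.** Solving the exact problem and then projecting onto $m$ uniform centers retains the fast rate (Remark 2). The subspace therefore contains a good predictor. The loss comes from imposing the graph penalty inside that subspace.

## 7 Conclusion

We have characterized, up to logarithms, the worst-case risk of tuned Nyström LapRLS with uniform centers under the cluster assumption. Improving on the supervised rate requires keeping all but about $\sqrt m$ samples as centers. Our lower bounds do not cover a tuned bandwidth, fixed dimension, constant $k$, stopping far from the minimizer, or nonuniform selection of more than $(1-\eta)n$ centers.

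## 8 Proof

We first prove the upper bound. We then analyze the construction and prove Theorem 1.

### 8.1 Upper bound

**Lemma 1** ([Rudi *et al.*, 2015])**.** *There is an absolute $C_0$ such that, if $K(\mathbf x,\mathbf x)\le1$ and $\mathbf x_1,\dots,\mathbf x_{n'}$ are i.i.d. from $\rho_X$, then with probability at least $1-\eta'$ all $f\in\mathcal H$ satisfy*

$$\|f\|_\rho^2\le\frac{C_0}{n'}\Big(\sum_{i\le n'}f(\mathbf x_i)^2+\log(2n'/\eta')\|f\|_{\mathcal H}^2\Big).$$

This is their comparison of regularized empirical and population covariances, at a ridge of order $\log(2n'/\eta')/n'$. It is trivial if that ridge exceeds the norm of the covariance.

*Proof of Theorem 2.* Take $\lambda_A\ge\ell$. Apply Lemma 1 with $\eta'=\eta/4$ to the centers and to the labeled inputs. The second application gives $m\|\widehat f-f_\rho\|_\rho^2\le C_0Y$, where

$$Y=\sum_{i\le m}(\widehat f-f_\rho)(\mathbf x_i)^2+\lambda_A\|\widehat f-f_\rho\|_{\mathcal H}^2 .$$

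All expectations below are restricted to the event that the first application succeeds and Assumption 2 holds. By linearity, $\widehat f=f^\circ+f^\zeta$, where the two terms are the fits to $f_\rho(\mathbf x_i)$ and to $\zeta_i=y_i-f_\rho(\mathbf x_i)$.

*Bias.* Let $g$ be the $\mathcal H$-orthogonal projection of $f_\rho$ onto $\mathcal H_S$, and put $f_\perp=f_\rho-g$. Then $f_\perp$ vanishes at the centers, so $\|f_\perp\|_\rho^2\le C_0\ell/s$. Since $\mathcal D(f_\rho)=0$,

$$\mathcal D(g)=\mathcal D(f_\perp)\le2\Delta\sum_{j\notin S}f_\perp(\mathbf x_j)^2 .$$

Given $S$ and the centers, the other inputs are i.i.d. Comparing $f^\circ$ with $g$ therefore gives

$$\mathbb E\Big[\sum_{i\le m}(f^\circ-f_\rho)(\mathbf x_i)^2+\lambda_A\|f^\circ\|_{\mathcal H}^2\Big]\le\frac{C_0m\ell}s+\lambda_A+\frac{2C_0\lambda_I\Delta r\ell}s .$$

*Variance.* Let $T(h)=\sum_{i\le m}h(\mathbf x_i)^2+Q(h)$, and let $\mathbf H$ map labels to fitted values. Then $T(f^\zeta)=\zeta^T\mathbf H\zeta$, whose mean given the inputs and $S$ is at most $\operatorname{Tr}\mathbf H$. Since $H_{ii}=\sup_{h\in\mathcal H_S}h(\mathbf x_i)^2/T(h)$, we have $\operatorname{Tr}\mathbf H\le m/\lambda_A$. The nonzero eigenvalues of $\mathbf H$ are those of the Rayleigh quotient $\sum_{i\le m}h(\mathbf x_i)^2/T(h)$ on $\mathcal H_S$, and they are at most $1$.

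Walk around a spanning tree of each component, using each tree edge twice. Mark each labeled vertex at its first visit. For $1\le j\le m$, cut the walks into at most $q+2j$ pieces, each with at most $3n/j$ steps and $2m/j$ marks. If $h$ vanishes at the start of every piece, Cauchy–Schwarz and $W_{ij}\ge1/2$ on edges give

$$\sum_{i\le m}h(\mathbf x_i)^2\le\frac{24mn}{j^2}\mathcal D(h).$$

By the min-max principle, the $(q+2j+1)$-th largest eigenvalue is at most $24mn/(\lambda_Ij^2)$. Summing gives $\operatorname{Tr}\mathbf H\le q+2+C\sqrt{mn/\lambda_I}$.

*Parameters.* We have shown

$$\mathbb EY\le C\Big(\frac{m\ell}s+\lambda_A+\frac{\lambda_I\Delta r\ell}s+\min\Big\{\frac m{\lambda_A},\,q+\sqrt{\frac{mn}{\lambda_I}}\Big\}\Big).$$

The choice $\lambda_I=0$, $\lambda_A=\max\{\ell,\sqrt m\}$ gives the branch $m^{-1/2}$. This suffices for $s<n/2$, where $r\ge m/2$. For $n/2\le s<n$, the other branch follows from $\lambda_A=\ell$ and $\lambda_I=nm^{1/3}(\Delta\ell r)^{-2/3}$. For $s=n$, take $\lambda_A=\ell$ and $\lambda_I=mn$. Markov's inequality at level $\eta/2$ completes the proof. □

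**Remark 2.** *For $s=n$, the bound on $Y$ also gives $\|\widehat f\|_{\mathcal H}^2\le Cq/\eta$. The difference between $\widehat f$ and its $\mathcal H$-orthogonal projection onto $m$ uniform centers vanishes at those centers. By Lemma 1, the projection has excess risk at most $Cq\ell/(\eta m)$, at an additional failure probability $\eta$.*

### 8.2 Properties of the construction

From now on, $c,C>0$ may change between lines and depend only on $\eta$. In particular, they do not depend on $\theta$. We take $C_1$ to be a large absolute constant and take $m$ large in terms of $\eta,\theta$. All $o(1)$ terms are uniform in $n,s,k$ as $m\to\infty$. By (1), $n/(Jk)\ge m^{1/3}/2$, so

$$B\ge\frac{\theta n}{2Jk}\ge8,\qquad \frac{3n}k\le N\le\frac{4n}k .$$

The inequality $\sin(\pi l/N)\ge2l/N$ for $l\le N/2$ gives $p(0)\le1$. Summing a sine series gives

$$p(b)-p(b+1)=\frac1{N\log n}\cot\frac{\pi(2b+1)}{2N}.\tag{2}$$

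Thus $p$ decreases with cyclic distance.

For a kernel expansion $f$ over the support, write $f=f_0+f_1$, where $f_1$ collects the terms centered on the path.

**Lemma 2.** *For large enough $R$, we have $e^{-R^2/2}\le n^{-4}$ and Assumption 1 holds. Moreover, if $\|f\|_\rho\le2$, then $|f_0|\le n^{-3}$ on the path and $|f_1|\le n^{-3}$ on the rest of the support.*

*Proof.* As $R\to\infty$, the kernel matrix of the finite support converges to a positive definite matrix with two diagonal blocks. Hence the coefficients of $f$ are bounded independently of large $R$. The entries between the blocks are at most $e^{-R^2/2}$, which proves the last claim.

By the same convergence, the least squared norm of an interpolant of $f_\rho$ tends to the sum of the corresponding values for the two blocks. On the cycle and atom, one interpolant is

$$\frac{\sqrt e}{4(1-\delta^2)}(x_1^2-\delta^2)e^{-\|\mathbf x\|^2/2},$$

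where $x_1$ is the first coordinate. The functions $e^{-\|\mathbf x\|^2/2}$ and $x_1^2e^{-\|\mathbf x\|^2/2}/\sqrt2$ are orthonormal in $\mathcal H$. Its squared norm is therefore $e(2+\delta^4)/(16(1-\delta^2)^2)<1/2$.

On $[0,4J]$ we have

$$1=\tfrac12\Big(e^{-t}+e^{-(4J-t)}+\int_0^{4J}e^{-|t-t'|}dt'\Big).$$

So the constant $\mu$ has squared norm $\mu^2(1+2J)\le3/16$ for the kernel $e^{-|t-t'|}$. The two bounds sum to less than $1$. □

Fix such an $R$. By Chernoff and union bounds, the following event has probability $1-o(1)$.

**(E1)** Each cycle site and each light site holds between $k/8$ and $k/3$ samples. Each heavy site and the atom hold more than $k$ samples. The cycle samples have distinct indices $\nu$.

**Lemma 3.** *On (E1), Theorem 1(a) holds. Any two cycle samples at equal or adjacent sites are joined. Every edge between different path sites is chosen by a sample at a light site and spans at most eight steps.*

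*Proof.* The squared distance between two cycle samples is

$$2(p(0)-p(b-b'))+\delta^2(\xi-\xi')^2+2\log2 .$$

For $0\le b\le4$, the gaps in (2) are of order $1/\log n$, which exceeds $4\delta^2$. So a sample at cyclic distance $j\le4$ is closer than every sample at greater cyclic distance. Its squared distance is $2\log2+o(1)$, whereas the atom is at squared distance at least $1+\log2-o(1)$. Three sites hold at most $k$ samples, and nine hold at least $k+1$. Hence a cycle sample chooses all samples within one step and none beyond four steps.

A sample at a heavy site or at the atom chooses the next $k$ samples at the same point, in cyclic index order. These edges connect that site and contribute at most $2k$ to each degree.

A sample at a light site chooses all others at its site and none beyond eight steps. If an adjacent site is heavy, it chooses a sample there, because two light sites hold at most $2k/3$ samples. Otherwise it chooses all samples at the adjacent sites. Of two adjacent light sites, at least one has no heavy neighbor. Thus the path is connected.

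The components are exactly the three clusters. Degrees are at most $2k+17k/3\le8k$. Every edge has squared length at most $2$, so its weight is at least $1/2$. □

Call the window $[4l-3,4l-1]$, $1\le l\le J$, *empty* if it contains no center.

**Lemma 4.** *If $J'$ windows are empty, every $f\in\mathcal H_S$ with $\|f\|_\rho\le2$ satisfies $\|f-f_\rho\|_\rho^2\ge c\theta\mu^2J'/J$.*

*Proof.* On an empty window, $f_1$ is a linear combination of $e^t$ and $e^{-t}$. Thus $h=f_1-\mu$ satisfies

$$h(t-\tfrac12)+h(t+\tfrac12)-2\cosh(\tfrac12)h(t)=2(\cosh\tfrac12-1)\mu\ge\mu/4$$

at the $B+1$ sites within distance $1/2$ of its midpoint. By Lemma 2, $|f-\mu|\ge\mu/20$ at some site of each such triple. Each site lies in at most three triples, so there are at least $B/3$ such sites. Their total mass is at least $Bk/(12n)\ge\theta/(24J)$. The windows are disjoint, so these contributions add. □

### 8.3 The energy left by deleted centers

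Assume (E1). Vectors in this subsection are indexed by the cycle samples unless stated otherwise. Let $G$ be their kernel matrix and $M=G^{-1}$. Let $\Pi$ be the orthogonal projection that averages within sites, and let $\mathcal D_0$ be the energy on the cycle edges.

Put $\Gamma_{bb'}=e^{p(b-b')-p(0)}$ and $\gamma_\pm=(1\pm e^{-2\delta^2})/2$. Since the indices $\nu$ are distinct,

$$2G=I+P+P',\qquad P_{ij}=\gamma_+\Gamma_{b_ib_j},\quad P'_{ij}=\gamma_-\Gamma_{b_ib_j}\xi_i\xi_j.\tag{3}$$

Both $P$ and $P'$ are positive semidefinite, so $0\prec M\preceq2I$. Also $P=\Pi P\Pi$ and $\|P'\|\le n\delta^2=\eta_0$.

The next lemma shows that values of small energy have small kernel coefficients.

**Lemma 5.** *Every vector $v$ satisfies*

$$\|Mv\|\le C\Big(\sqrt{\mathcal D_0(v)/k}+\min_i|v_i|/\sqrt n\Big).$$

*Proof.* Expanding the exponential and applying the Schur product theorem gives

$$\Gamma\succeq e^{-1}\big(\mathbf 1\mathbf 1^T+[p(b-b')]_{b,b'}\big).$$

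These matrices are circulant. So the eigenvalue of $\Gamma$ is at least $N/e$ at frequency $0$, and at least $[2e\log n\,\sin(\pi l/N)]^{-1}$ at frequency $l\ne0$. The cyclic difference operator $\nabla$ has singular value $2\sin(\pi l/N)$ at frequency $l$. Therefore, for $w\in\mathbb R^N$,

$$\|\Gamma^{-1}\|\le2e\log n,\qquad\|\Gamma^{-1}w\|\le e\log n\,\|\nabla w\|+e|\operatorname{mean}w|/\sqrt N.\tag{4}$$

Let $\alpha=Mv$, so that $2v=\alpha+P\alpha+P'\alpha$. Applying $I-\Pi$ gives

$$\|(I-\Pi)\alpha\|\le2\|(I-\Pi)v\|+\eta_0\|\alpha\|.$$

Let a bar denote the vector of site averages, and let $A\in\mathbb R^N$ be the vector of site sums of $\alpha$. Averaging the same equation gives

$$\gamma_+\Gamma A=2\bar v-\overline{\alpha+P'\alpha}.$$

By (E1), the map $w\mapsto\bar w$ has norm at most $\sqrt{8/k}$, and $\|\Pi\alpha\|\le\sqrt{8/k}\,\|A\|$. Hence

$$\|\Pi\alpha\|\le\frac C{\sqrt k}\|\Gamma^{-1}\bar v\|+\frac{64e\log n}k\|\alpha\|.$$

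The last coefficient is at most $1/4$ for large $C_1$. Adding the two bounds, absorbing the multiples of $\|\alpha\|$ and using (4), we get

$$\|\alpha\|\le C\Big(\|(I-\Pi)v\|+\frac{\log n}{\sqrt k}\|\nabla\bar v\|+\frac{|\operatorname{mean}\bar v|}{\sqrt{kN}}\Big).$$

Finally, $|\operatorname{mean}\bar v|\le\min_i|v_i|+\|(I-\Pi)v\|+\sqrt N\|\nabla\bar v\|$. The edges within and between adjacent sites give

$$\mathcal D_0(v)\ge\frac k{16}\|(I-\Pi)v\|^2+\frac{k^2}{128}\|\nabla\bar v\|^2 .$$

The claim follows because $kN\ge3n$ and $k\ge\log n$. □

For the rest of this subsection let $s>\sqrt m$, and set

$$J=\lfloor\theta m\varepsilon\rfloor,\qquad\mu^2=J/m.\tag{5}$$

Since $m^{-7/9}\le\varepsilon\le m^{-1/2}$, we have $J/k\to\infty$ and $\mu\to0$, and (1) holds.

Let $m_l$ be the number of labels at the $l$-th heavy site, and let $Z_l$ be the sum of their deviations from $\mu$. Let $\bar y_i$ be the average of the labels observed at the point $\mathbf x_i$. We use two further events.

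**(E2)** At most $4\eta_0n$ samples lie off the cycle. At least $m/2$ labeled samples lie on the cycle, and at most $2\theta m$ lie at light sites. Every $m_l$ lies in $[\eta_0m/(2J),\,2\eta_0m/J]$.

**(E3)** $\ \|\Pi\xi\|^2\le Cn/k$, $\ \sum_{i\le m}\bar y_i^2\le CJ$, $\ \sum_lZ_l^2\le Cm$, and $\sum_l|Z_l|\ge c\sqrt{mJ}$.

Event (E2) has probability $1-o(1)$ by Chernoff bounds. The first three quantities in (E3) have means at most $N$, $m\|f_\rho\|_\rho^2+J/4\le2J$ and $m/4$. By Markov's inequality, each of these bounds fails with probability at most $\eta/10$.

For the last bound, condition on inputs satisfying (E2). The $Z_l$ are independent, and the fourth-moment inequality gives $\mathbb E|Z_l|\ge\sqrt{m_l/12}$. Thus $\sum_l|Z_l|$ has mean at least $\sqrt{\eta_0mJ/24}$ and variance at most $m/4$. Chebyshev's inequality applies because $J\to\infty$. Altogether, (E1)–(E3) hold with probability at least $1-\eta/2$, and we assume them below.

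Let $u_i=K(\mathbf z,\mathbf x_i)$ on the cycle samples. Then $u_i=u_*e^{\delta\xi_i}$ for a constant $u_*\in[1/4,1/2]$. Hence

$$u=u_0\mathbf 1+\beta\xi,\qquad0<u_0\le1,\quad\delta/4\le\beta\le\delta .$$

Call a sample *sensitive* if it lies on the cycle and $|(Mu)_i|\ge\beta$.

**Lemma 6.** *We have $\|Mu\|\le3$, and all but $\eta n/20$ of the $n$ samples are sensitive.*

*Proof.* Put $\xi^\perp=(I-\Pi)\xi$. By (3), $2\xi^\perp=M\xi^\perp+MP'\xi^\perp$. Therefore

$$\|M\xi-2\xi\|\le2\eta_0\sqrt n+2\|\Pi\xi\|.$$

Lemma 5 gives $\|M\mathbf 1\|\le C/\sqrt n$, and (E3) gives $\|\Pi\xi\|=o(\sqrt n)$. Consequently $\|Mu-2\beta\xi\|\le3\eta_0\beta\sqrt n$ for large $m$. This implies $\|Mu\|\le3$. It also shows that at most $9\eta_0^2n\le\eta_0n$ cycle samples are not sensitive. Adding the samples off the cycle gives at most $5\eta_0n=\eta n/20$. □

**Lemma 7.** *Suppose $S$ omits at least $r/2$ sensitive samples. If $f\in\mathcal H_S$ satisfies $\|f-f_\rho\|_\rho\le\mu/8$, and $|f(\mathbf x_i)|\le C\mu$ at some cycle sample, then*

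$$\|f\|_{\mathcal H}\ge1/8,\qquad\mathcal D(f)\ge ckr/n .$$

*Proof.* The atom has mass $\mu^2$, so $\|f\|_{\mathcal H}\ge f(\mathbf z)\ge1/8$.

Write $f_0=aK(\mathbf z,\cdot)+\sum_i\alpha_iK(\mathbf x_i,\cdot)$, summing over the cycle samples, with $\alpha_i=0$ for $i\notin S$. Let $v$ be the vector of values of $f_0$ at these samples. Then $\alpha=Mv-aMu$. At each omitted sensitive sample, $|(Mv)_i|\ge|a|\beta$. Thus

$$|a|\le C\sqrt{n/r}\,\|Mv\|.\tag{6}$$

By symmetry, the population average of $K(\mathbf x_i,\cdot)$ over the cycle has the same value $\kappa_0$ for every cycle sample. Squared distances on the cycle are at most $6$, so $\kappa_0\ge e^{-3}$. The population average of $f_0$ over the cycle is $au_0+\kappa_0\sum_i\alpha_i$. By the risk hypothesis and Lemma 2, its absolute value is at most $\mu$. Hence $|\sum_i\alpha_i|\le e^3(|a|+\mu)$.

Also $\beta\|\xi\|\le1$ and $\|\alpha\|\le\|Mv\|+3|a|$. It follows that

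$$\tfrac19\le f_0(\mathbf z)=a+u_0\sum_i\alpha_i+\beta\xi^T\alpha\le C(|a|+\|Mv\|+\mu).$$

Since $\mu\to0$, inequality (6) yields $\|Mv\|\ge c\sqrt{r/n}$. We have $\min_i|v_i|=o(1)$ and $r\ge1$, so Lemma 5 gives $\mathcal D_0(v)\ge ckr/n$. Finally, the graph has at most $kn$ edges, so $f_1$ has cycle energy at most $4kn^{-5}$. The triangle inequality for $\sqrt{\mathcal D_0}$ finishes the proof. □

### 8.4 Lower bound

*Proof of Theorem 1.* Assumption 1 and part (a) follow from Lemmas 2 and 3.

If $s\le\sqrt m$, take $\theta=\eta_0$, $J=2s$ and $\mu^2=1/(32s)$. Any set of at most $s$ centers leaves at least $J/2$ windows empty. By Lemma 4, every $f\in\mathcal H_S$ with $\|f\|_\rho\le2$ has excess risk at least $c/s$. Every other $f$ has excess risk at least $1$. This proves (b) and (c) in this case.

Now let $s>\sqrt m$, use (5), and assume (E1)–(E3). By Lemma 6 and Markov's inequality, a uniform $S$ omits at least $r/2$ sensitive samples with conditional probability at least $1-\eta/10$. If $r\ge\eta n$, every $S$ with $|S|\le s$ does so. The rest of the argument is deterministic.

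Fix such an $S$ and any $\lambda_A,\lambda_I\ge0$. Suppose that some $f\in\mathcal H_S$ satisfies

$$\Phi(f)\le\min_{\mathcal H_S}\Phi+\theta^2J,\qquad\|f-f_\rho\|_\rho\le\theta\mu.\tag{7}$$

We derive a contradiction for small $\theta$.

*Step 1: both penalties are small.* Replacing $y_i$ by $\bar y_i$ changes $\Phi$ by a constant. Comparing $f$ with $0$ and using (E3) gives

$$\sum_{i\le m}(\bar y_i-f(\mathbf x_i))^2+Q(f)\le CJ.\tag{8}$$

By (E2), some labeled cycle sample then has $|f(\mathbf x_i)|\le C\mu$. Lemma 7 and (8) give

$$\lambda_A\le CJ,\qquad\lambda_I\le\frac{CJn}{kr}.\tag{9}$$

*Step 2: a direction with small penalty follows the noise.* By Lemma 4 and (7), at most $C\theta J$ windows are empty. Choose a center $t_l$ in each nonempty window, and put

$$g=\sum_{l\text{ nonempty}}\operatorname{sign}(Z_l)K(\mathbf x(t_l),\cdot)\in\mathcal H_S .$$

The $t_l$ are at least $2$ apart, so $\sum_le^{-|t-t_l|}\le2$ for every $t$. Hence $\|g\|_{\mathcal H}^2\le2J$, and on the path $g$ is bounded by $2$ and is $2$-Lipschitz in $t$. On the rest of the support, $|g|\le n^{-3}$.

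By Lemma 3, at most $4JBk^2/3$ edges join different path sites, and each contributes at most $(16/B)^2$ to $\mathcal D(g)$. The cycle contributes at most $4kn^{-5}$. So $\mathcal D(g)\le Ck^3J^2/(\theta n)$. By (5), $J^2\le\theta^2m$ and $k^2J^3\le\theta^3mr$. With (9), this gives

$$Q(g)\le CJ^2+\frac{Ck^2J^3}{\theta r}\le C\theta m.\tag{10}$$

At the heavy site $4l-2$, the terms of $g$ from other windows sum to at most $2e^{-3}/(1-e^{-4})<0.11$ in absolute value. If window $l$ is nonempty, its own kernel function is at least $e^{-1}>0.36$ there. Therefore, by (E3) and Cauchy–Schwarz,

$$\sum_lZ_l\,g(4l-2)\ge\frac14\sum_l|Z_l|-\sum_{l\text{ empty}}|Z_l|\ge(c-C\sqrt\theta)\sqrt{mJ}.\tag{11}$$

*Step 3: this direction decreases the objective.* Let $Q(\cdot,\cdot)$ be the bilinear form of $Q$, and define

$$\Lambda=\sum_{i\le m}(\bar y_i-f(\mathbf x_i))g(\mathbf x_i)-Q(f,g).$$

The heavy sites contribute the left side of (11), minus $\sum_lm_l(f(4l-2)-\mu)g(4l-2)$. By (7),

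$$\sum_l(f(4l-2)-\mu)^2\le J\theta^2\mu^2/\eta_0 .$$

By (E2) and Cauchy–Schwarz, the subtracted sum is at most $C\theta m\mu=C\theta\sqrt{mJ}$ in absolute value.

By (8) and (E2), the other labeled samples contribute at most $\sqrt{CJ}\sqrt{8\theta m+1}$ in absolute value. By (8) and (10), $|Q(f,g)|\le C\sqrt{\theta mJ}$. Together these give

$$\Lambda\ge(c-C\sqrt\theta)\sqrt{mJ}.\tag{12}$$

On the other hand, for every real $\tau$,

$$\Phi(f+\tau g)=\Phi(f)-2\tau\Lambda+\tau^2\Big(\sum_{i\le m}g(\mathbf x_i)^2+Q(g)\Big).$$

The bracket is at most $Cm$. The first inequality of (7) therefore forces $|\Lambda|\le C\theta\sqrt{mJ}$. This contradicts (12) once $\theta$ is small enough in terms of $\eta$.

Fix such a $\theta$, and then choose $m_0$. No $f$ satisfies (7). Since $J\ge\theta m\varepsilon/2$, parts (b) and (c) hold for any $c_1\le\theta^3/2$. We take $c_1$ small enough to cover the case $s\le\sqrt m$ as well. □
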